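# The Sharp Geometric Rate of Moment Universality for Large Ridge-Regularized Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely the first $m$ moments of the data fix the performance of a large Softmax classifier. We consider ridge regularization, a fixed number of classes, a dimension proportional to the sample size, bounded class means and well-conditioned covariances. Each class has Gaussian moments up to order $m$. Let $q$, assumed positive, be the limiting maximal within-class correlation between the logits of two classifiers trained independently on the matching Gaussian mixture. We prove that the worst asymptotic gap between the test error and its Gaussian prediction is $(q/(2-q))^{m/2}$, up to factors polynomial in $m$. The upper bound needs no concentration assumption, and the lower bound is attained by Lipschitz images of Gaussian vectors. For every $m$, we also construct such images that are exactly Gaussian along the class means and the predicted weights, yet lead to different mean weights.

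## 1 Introduction

Exact performance formulas for large classifiers are mostly derived for Gaussian mixtures. Their relevance to other data depends on how little of the data distribution a classifier uses. Seddik, Louart, Couillet and Tamaazousti [SLCT21] argued that, on *concentrated* data such as the outputs of Lipschitz generative networks, the Softmax classifier uses only the class means and covariances.

Their argument applies a central limit theorem, valid for most directions, to the direction of the trained weights. As their Supplementary Material acknowledges, this direction need not be typical, and later work showed that two moments can be insufficient [ML25, YLTL26]. This leaves a quantitative question. Would more moments restore universality, and if they do so only approximately, at what rate?

We answer it for a ridge-regularized classifier with a fixed number $k$ of classes, dimension $p$ proportional to the sample size $n$, bounded means and well-conditioned class-wise covariances. The answer involves the *overlap* $q$ between the logits of two independently trained classifiers, which we assume positive. Set

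$$\kappa=\sqrt{\frac{q}{2-q}} .$$

We obtain three conclusions.

1. If the classes have Gaussian moments up to order $m$, the test error and the mean weights are asymptotically within $Cm^{k+1}\kappa^m$ of their Gaussian values. No concentration is required.
2. Some such data, produced by Lipschitz generators, have a test error at least $c\,m^{-k/2}\kappa^m$ away from its Gaussian value. Thus *no finite number of moments suffices, and concentration does not improve the base $\kappa$*.
3. For every $m$, the mean weights can move even when the data are exactly Gaussian on the span of the class means and the predicted weights. For $k=2$, the base $\kappa$ is optimal for this effect too.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, which Section 5 discusses. The proofs are in the Supplementary Material.

## 2 Related Works

Exact asymptotics for multiclass learning on Gaussian mixtures are given in [LSG+21]. The universality theorems of [MS22, DSK+23] transfer Gaussian asymptotics to other data, assuming that all relevant one-dimensional projections are asymptotically Gaussian.

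The closest works describe what happens without that assumption. Mai and Liao [ML25] show that universality fails for two-class linear factor mixtures with non-Gaussian informative factors. For concentrated data, [YLTL26] derive, partly heuristically, that a test score is a non-Gaussian projection plus independent Gaussian noise. For scalar scores, [ZLTL26] prove this under a Poincaré inequality. Our Proposition 4.1 is a multiclass version of that description under moment conditions, proved by the leave-one-out method of [EKBB+13, SLCT21]. We use it as a tool. To our knowledge, no earlier work quantifies the failure of universality in terms of the number of matched moments.

It is known that Gaussian noise turns moment matching into exponential closeness. Wu and Verdú [WV10] prove this for Gauss quadrature, with a bound that corresponds to the base $\sqrt q$. The ratio $q/(2-q)$ also appears there, in a lower bound for finitely supported laws that was later corrected in [MWY24]. A sharp exponent for recovering Gaussian location mixtures from their moments is given in [TH26]. We claim no priority for the one-dimensional phenomenon. Our contribution is the two-sided rate for a trained classifier, in which both the projection and the noise depend on the data law.

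Hiding a moment-matching law in one direction is a standard construction [DKS17]. Our stability proof borrows from state evolution [BM12] the idea of coupling two Gaussian descriptions.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|Y\|_r=(\mathbb E\|Y\|^r)^{1/r}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $C,c>0$ may depend on the sequence of model parameters, but not on $n$, $m$ or the data law. The symbol $o(1)$ refers to $n\to\infty$ with $m$ fixed.

## 3 Model setting

### 3.1 The Softmax classifier

Fix $k\ge2$, class probabilities $\gamma_\ell>0$ and regularization parameters $\lambda_\ell>0$. The pairs $(x_i,y_i)\in\mathbb R^p\times[k]$, $i\in[n]$, are i.i.d., with $\mathbb P(y_i=\ell)=\gamma_\ell$ and $x_i\sim P_\ell$ given $y_i=\ell$. The weights minimize

$$\frac1n\sum_{i=1}^n\Big(\log\sum_{j=1}^k e^{w_j^\top x_i}-w_{y_i}^\top x_i\Big)+\frac12\sum_{\ell=1}^k\lambda_\ell\|w_\ell\|^2 .$$

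Summing the stationarity conditions gives $\sum_\ell\lambda_\ell w_\ell=0$. Put $d=k-1$ and choose $U\in\mathbb R^{k\times d}$ with range $\{v:\sum_\ell\lambda_\ell v_\ell=0\}$ and $U^\top\mathrm{diag}(\lambda)U=I_d$. Then $[w_1,\dots,w_k]=WU^\top$, where $W\in\mathbb R^{p\times d}$ minimizes

$$\frac1n\sum_i L_{y_i}(W^\top x_i)+\frac12\|W\|_F^2,\qquad L_\ell(v)=\log\sum_je^{(Uv)_j}-(Uv)_\ell .$$

We have $\|W\|_F^2\le2\log k$. The derivatives of $L_\ell$ are bounded and its Hessian is positive definite.

A point $x$ is assigned to class $\ell$ when $W^\top x$ lies in
$$\mathcal K_\ell=\{v:(Uv)_\ell>(Uv)_j\text{ for all }j\ne\ell\},$$
which is an invertible linear image of the positive orthant. We write $\mathrm{Err}(P)$ for the probability, over the training set and a fresh pair $(x,y)$, that $W^\top x\notin\mathcal K_y$.

### 3.2 Mixtures with Gaussian moments as input

Let $\mathsf G$ denote the data law with classes $\mathcal N(\mu_\ell,C_\ell)$.

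**Assumption 1 (Growth rate).** *As $n\to\infty$, $p/n$ has a positive finite limit, and $\|\mu_\ell\|$, $\|C_\ell\|$, $\|C_\ell^{-1}\|$ are bounded.*

**Definition 1.** *The set $\mathcal P_m$ consists of the sequences of data laws $P=(P_\ell)_{\ell\in[k]}$ such that $P_\ell$ and $\mathcal N(\mu_\ell,C_\ell)$ agree on all polynomials of degree at most $m$. We call $P$ $\varepsilon$-generated if each $P_\ell$ is the law of $\mu_\ell+C_\ell^{1/2}\mathcal G_\ell(z)$, where $z\sim\mathcal N(0,I_p)$ and $\mathcal G_\ell:\mathbb R^p\to\mathbb R^p$ is $(1+\varepsilon)$-Lipschitz.*

Let $W,W'$ be trained independently on $\mathsf G$, and define

$$q_n=\max_{\ell\in[k],\ a\ne0}\ \frac{\mathbb E[a^\top W^\top C_\ell W'a]}{\mathbb E[a^\top W^\top C_\ell Wa]} .$$

This is the largest correlation between the same linear combination of the two classifiers' logits, evaluated at a centered test point of one class.

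**Assumption 2 (Overlap).** *$q_n\to q>0$.*

Proposition 4.1 implies $q<1$. Up to passing to a subsequence, Assumption 2 holds whenever the Gram matrix of the class means is bounded below (Section A.4). We put $\kappa_n^2=q_n/(2-q_n)$, so that $\kappa_n\to\kappa$.

## 4 Main results

### 4.1 A stable description of the weights

For a $d\times d$ matrix $\Delta\succeq0$, let $\xi_{\ell,\Delta}(s)$ be the unique solution of $\xi=-\nabla L_\ell(s+\Delta\xi)$. For a $pd\times pd$ matrix $B$ with $p\times p$ blocks $B_{ab}$, put $T_\ell(B)=\frac1n[\mathrm{tr}(C_\ell B_{ab})]_{a,b}$.

A *state* is a tuple $u=(\Theta,(\Sigma_\ell),(\Delta_\ell))$, with $\Theta\in\mathbb R^{p\times d}$ and $d\times d$ matrices $\Sigma_\ell,\Delta_\ell\succeq0$. Given $P$ and $u$, draw independently $x\sim P_\ell$ and $Z_\ell\sim\mathcal N(0,\Sigma_\ell)$, and set

$$S_\ell=\Theta^\top x+Z_\ell,\quad \xi_\ell=\xi_{\ell,\Delta_\ell}(S_\ell),\quad A_\ell=-\mathbb E\nabla\xi_{\ell,\Delta_\ell}(S_\ell),\quad R_\ell=\mathbb E\,\xi_\ell\xi_\ell^\top,$$

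$$\mathbf A=\sum_\ell\gamma_\ell A_\ell\otimes C_\ell,\quad \mathbf R=\sum_\ell\gamma_\ell R_\ell\otimes C_\ell,\quad \bar Q=(I+\mathbf A)^{-1},\quad \tilde\Sigma_\ell=T_\ell(\bar Q\mathbf R\bar Q).$$

The *residual* and the *predicted error* of $u$ are

$$r_P(u)=\Big\|\Theta-\sum_\ell\gamma_\ell\mathbb E[x\xi_\ell^\top]\Big\|_F+\sum_\ell\|\Delta_\ell-T_\ell(\bar Q)\|+\sum_\ell\|\Sigma_\ell-\tilde\Sigma_\ell\|,$$

$$\mathrm{Err}_P(u)=\sum_\ell\gamma_\ell\,\mathbb P(S_\ell\notin\mathcal K_\ell).$$

The classifier trained on $P$ defines a state $u_P$ by
$$\Theta=\mathbb EW,\qquad \Sigma_\ell=\mathbb E[(W-\Theta)^\top C_\ell(W-\Theta)],\qquad \Delta_\ell=\mathbb E\,T_\ell(Q),$$
where $Q$ is the inverse Hessian of the objective at $\mathrm{vec}\,W$. A state is *regular* if $\|\Theta\|_F$, $\|\Sigma_\ell\|$, $\|\Sigma_\ell^{-1}\|$ and $\|\Delta_\ell\|$ are at most a sufficiently large fixed constant.

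**Proposition 4.1.** *Under Assumption 1, if $P\in\mathcal P_{32}$, then $u_P$ is regular for large $n$, $r_P(u_P)\to0$, and $\mathrm{Err}(P)-\mathrm{Err}_P(u_P)\to0$.*

To preserve the base of an exponential rate, we need the state to depend on the residual in a Lipschitz way.

**Proposition 4.2.** *Under Assumption 1, let $P\in\mathcal P_2$, let $u,u'$ be regular, and put $r=r_P(u)+r_P(u')$. Then*
$$\|\Theta-\Theta'\|_F+\sum_\ell\|\Sigma_\ell-\Sigma'_\ell\|+|\mathrm{Err}_P(u)-\mathrm{Err}_P(u')|\le Cr .$$
*Moreover, $Z_\ell$ and $Z'_\ell$ can be coupled, independently of a common $x$, so that $\|\xi_\ell-\xi'_\ell\|_2\le Cr$.*

### 4.2 Control of the unmatched moments

The noise $Z_\ell$ comes from the randomness of the training set. It hides most of what the first $m$ moments leave undetermined.

**Proposition 4.3.** *Under Assumptions 1–2, let $m\ge6$, $P\in\mathcal P_m$, and build $S_\ell$ from the state $u_{\mathsf G}$. Let $|F|\le1$ be measurable, and let $g=1$ or $g=b^\top x$ with $\|b\|\le1$. For large $n$,*
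$$\big|\mathbb E_P[gF(S_\ell)]-\mathbb E_{\mathsf G}[gF(S_\ell)]\big|\le Cm^{k+1}\kappa_n^m .$$

### 4.3 The rate of universality

**Theorem 4.4 (Sharp geometric rate).** *Under Assumptions 1–2, there are $C,c>0$ such that the following hold for every $m\ge2$.*

*(i) Every $P\in\mathcal P_m$ satisfies*
$$\limsup_{n\to\infty}\Big(|\mathrm{Err}(P)-\mathrm{Err}(\mathsf G)|+\|\mathbb E_PW-\mathbb E_{\mathsf G}W\|_F\Big)\le Cm^{k+1}\kappa^m .$$

*(ii) For every $\varepsilon\in(0,1)$, some $\varepsilon$-generated $P\in\mathcal P_m$ satisfies*
$$\limsup_{n\to\infty}|\mathrm{Err}(P)-\mathrm{Err}(\mathsf G)|\ge c\,\varepsilon\,m^{-k/2}\kappa^m .$$

Part (i) follows from the three propositions. For $m\ge32$, apply Proposition 4.3 to the entries of $\xi$, $\nabla\xi$ and $\xi\xi^\top$. This gives
$$r_P(u_{\mathsf G})\le r_{\mathsf G}(u_{\mathsf G})+Cm^{k+1}\kappa_n^m .$$
Now apply Proposition 4.2 to $u_P$ and $u_{\mathsf G}$, Proposition 4.3 to $F=1_{\mathcal K_\ell}$, and Proposition 4.1 to both laws. The cases $m<32$ are absorbed in $C$.

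As $\delta\to0$, the number of matched moments that is necessary and sufficient to guarantee precision $\delta$ on the test error is therefore
$$(2+o(1))\,\frac{\log(1/\delta)}{\log\big((2-q)/q\big)} .$$

The example in (ii) acts mainly through the test point. The next result shows that training also responds to moments of arbitrarily high order.

**Theorem 4.5 (Non-universal weights).** *Under Assumptions 1–2, fix $\varepsilon\in(0,1)$. Consider the $\varepsilon$-generated $P\in\mathcal P_m$ whose classes have exactly Gaussian projections on the span of $\mu_1,\dots,\mu_k$ and the columns of $\mathbb E_{\mathsf G}W$. Let $\mathcal D_m$ be the supremum over these $P$ of*
$$\limsup_{n\to\infty}\|\mathbb E_PW-\mathbb E_{\mathsf G}W\|_F .$$
*Then $\mathcal D_m>0$ for every $m\ge2$. If $k=2$, then $\limsup_{m\to\infty}\mathcal D_m^{1/m}=\kappa$.*

**Remark 4.6.** Given the labels, $\varepsilon$-generated data satisfy the concentration assumption of [SLCT21]. They also satisfy its contractivity assumption when the $\lambda_\ell$ are large, uniformly in $m$. That paper fixes the class sizes. Doing so replaces $O(\sqrt n)$ samples on average, which by strong convexity moves $\mathbb EW$ by $O(n^{-1/4})$. Hence its formula for the mean weights (Theorem B.4 there) cannot be repaired by assuming finitely many further Gaussian moments.

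## 5 Concluding Remarks

Under Assumptions 1–2, moment universality of the Softmax classifier is never exact in the worst case, and it improves geometrically with the number of moments. The means, covariances, regularization and sample ratio affect the base only through $q$. The base is small when training noise dominates the logits, and it approaches one when independently trained classifiers nearly agree.

Our constants are not explicit, so the upper bound is informative only for large $m$. The exact power of $m$ remains open. For the weights, we prove optimality of the base only for two classes and along a subsequence of $m$.

# Supplementary Material

**Outline:** Sections A, B and C prove Propositions 4.1, 4.2 and 4.3. Section D constructs the examples.

**Notation:** $w=\mathrm{vec}\,W$, $\tilde w=w-\mathbb Ew$, $X=[x_1,\dots,x_n]$ and $\tilde x=I_d\otimes x$, so that $\tilde x^\top w=W^\top x$. The letter $B$ denotes a deterministic matrix of bounded norm. We often use $\mathrm{tr}(T_\ell(B)R)=\frac1n\mathrm{tr}(B(R\otimes C_\ell))$.

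## A Proof of Proposition 4.1

### A.1 Two preliminary facts

If $t$ minimizes $L_\ell(s+\Delta^{1/2}t)+\|t\|^2/2$, then $-\nabla L_\ell(s+\Delta^{1/2}t)$ solves the equation defining $\xi_{\ell,\Delta}(s)$. Monotonicity of $\nabla L_\ell$ gives uniqueness. With $D=\nabla^2L_\ell(s+\Delta\xi)$,
$$\nabla\xi_{\ell,\Delta}=-D(I+\Delta D)^{-1},$$
which is symmetric and negative definite. Since $\det(I+\Delta D)\ge1$, the map $\xi$ and all its derivatives in $(s,\Delta)$ are bounded for bounded $\Delta$.

Next, if $\Theta,\Sigma_\ell,\Delta_\ell$ are bounded, then
$$\tilde\Sigma_\ell\succeq cI .\tag{1}$$
To see this, take a unit vector $a$ and a class $\ell$ maximizing $(Ua)_\ell$. Let $\pi$ be the vector of Softmax probabilities at $S_\ell+\Delta_\ell\xi_\ell$. Then
$$a^\top\xi_\ell=\sum_j\pi_j\big((Ua)_\ell-(Ua)_j\big)\ge c\min_j\pi_j ,$$
because the range of $U$ contains no nonzero constant vector. As $S_\ell$ is bounded in $L^2$, we get $\mathbb E\,a^\top\xi_\ell\ge c$. Hence $\sum_\ell\gamma_\ell R_\ell\succeq cI$ and $\mathbf R\succeq cI$. Since also $\bar Q\succeq cI$, (1) follows.

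### A.2 Leave-one-out estimates

Polynomials of degree at most 32 in each sample have their Gaussian expectations. For $x\sim P_\ell$ and deterministic $v,M$, this gives
$$\|v^\top x\|_{32}\le C\|v\|,\qquad \|x\|_{32}\le C\sqrt n,\qquad \|x^\top Mx-\mathrm{tr}(C_\ell M)\|_2\le C\|M\|_F .\tag{2}$$
Applied to $\mathrm{tr}(XX^\top)^{16}$, it gives $\|X\|_{32}\le Cn^{17/32}$.

Let $w_{-i}$ be the minimizer with the $i$th loss term removed. Strong convexity gives $\|w-w_{-i}\|\le C\|x_i\|/n$. Put $D_j(w)=\nabla^2L_{y_j}(\tilde x_j^\top w)$. Let $Q_i$ and $\tilde Q_i$ be the inverse of
$$I+\frac1n\sum_{j\ne i}\tilde x_jD_j(\cdot)\tilde x_j^\top$$
evaluated at $w_{-i}$ and at $w$, respectively. Define
$$\hat\Delta_i=\tfrac1n\tilde x_i^\top Q_i\tilde x_i,\quad \hat\xi_i=\xi_{y_i,\hat\Delta_i}(\tilde x_i^\top w_{-i}),\quad \eta_i=\tfrac1nQ_i\tilde x_i\hat\xi_i,\quad e_i=w-w_{-i}-\eta_i .$$
Since $\hat\xi_i$ is bounded, any vector $v$ independent of sample $i$ satisfies
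$$\|v^\top\eta_i\|_r\le C\|v\|_r/n,\qquad 1\le r\le32 .\tag{3}$$

Expand the gradient of the full objective at $w_{-i}+\eta_i$. The linear term $Q_i^{-1}\eta_i$ cancels the contribution $-\tilde x_i\hat\xi_i/n$ of sample $i$. What remains is $\frac1n\sum_{j\ne i}\tilde x_jO(\|\tilde x_j^\top\eta_i\|^2)$. By strong convexity,
$$\|e_i\|\le\frac Cn\|X\|\Big(\sum_{j\ne i}\|\tilde x_j^\top\eta_i\|^4\Big)^{1/2}.$$
Put $\tau_i=\max_{j\ne i}\|\tilde x_j^\top(w-w_{-i})\|$ and $E_i=\tilde Q_i^{-1}-Q_i^{-1}$, so that $\|E_i\|\le C\tau_i\|X\|^2/n$. By (3), $\|\tilde x_j^\top\eta_i\|_{32}\le Cn^{-1/2}$ for $j\neq i$. Hölder's inequality then gives, in turn,
$$\|e_i\|_{32/3}\le Cn^{-31/32},\qquad\|\tau_i\|_8\le Cn^{-7/16},\qquad\|E_i\|_4\le Cn^{-3/8}.\tag{4}$$

**Lemma A.1.** *The variances of $\|B\tilde w\|^2$ and $\frac1n\mathrm{tr}(BQ)$ tend to zero. Also, $\frac1n\mathrm{tr}\,B(Q-Q_i)\to0$ in $L^2$.*

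*Proof.* We use the Efron–Stein inequality $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$, where $F_i$ does not depend on sample $i$. By (3) and (4), replacing $w$ with $w_{-i}$ changes $\|B\tilde w\|^2$ by $O(n^{-31/32})$ in $L^2$. This proves the first claim.

For the trace, $Q-\tilde Q_i$ has rank at most $d$ and contributes $O(1/n)$. Moreover $\tilde Q_i-Q_i=-Q_iE_iQ_i+O(\|E_i\|^2)$. The matrices $\Lambda_j=\frac1n\tilde x_j^\top Q_iBQ_i\tilde x_j$ are bounded in $L^{16}$, and
$$\tfrac1n\mathrm{tr}(BQ_iE_iQ_i)=\tfrac1n\sum_{j\ne i}\mathrm{tr}\,\Lambda_j\big(D_j(w)-D_j(w_{-i})\big)=v^\top(\eta_i+e_i)+O\Big(\tfrac{\tau_i^2}n\sum_{j\ne i}\|\Lambda_j\|\Big).$$
Here $v=\frac1n\sum_{j\ne i}\tilde x_jb_j$ comes from the Taylor expansion at $w_{-i}$, with $\|b_j\|\le C\|\Lambda_j\|$. Thus $v$ is independent of sample $i$ and $\|v\|_8\le Cn^{1/32}$. By (3) and (4), $\|\frac1n\mathrm{tr}\,B(Q-Q_i)\|_2\le Cn^{-3/4}$, which suffices. ∎

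Condition on $y_1=\ell$. Lemma A.1, (2) and (4) show that, in $L^2$,
$$\tfrac1n\tilde x_1^\top BQ_1\tilde x_1-\mathbb E\,T_\ell(BQ)\to0,\qquad\tfrac1n\tilde x_1^\top\tilde Q_1B\tilde x_1-\mathbb E\,T_\ell(QB)\to0,\qquad\tilde x_1^\top Be_1\to0.\tag{5}$$
In particular, with $s_1=\tilde x_1^\top w_{-1}$ and up to errors vanishing in probability,
$$\tilde x_1^\top w=s_1+\Delta_\ell\,\xi_{\ell,\Delta_\ell}(s_1),\qquad-\nabla L_\ell(\tilde x_1^\top w)=\xi_{\ell,\Delta_\ell}(s_1).\tag{6}$$

### A.3 CLT for the weight fluctuations

**Lemma A.2.** *Let $x\sim P_\ell$ be independent of the training set, and let $B$ have size $p\times pd$. Uniformly over functions $|h|\le1$,*
$$\mathbb E\big[h(x)e^{\mathrm ix^\top B\tilde w}\big]=\mathbb E[h(x)]\exp\big(-\tfrac12\mathbb E\|C_\ell^{1/2}B\tilde w\|^2\big)+o(1).$$

*Proof.* Let $\mathbb E_j$ condition on the first $j$ samples. The martingale $M_j=\mathbb E_jB\tilde w$ is bounded. Its increments $\nu_j=(\mathbb E_j-\mathbb E_{j-1})B(w-w_{-j})$ satisfy $\mathbb E\|\nu_j\|^3\le Cn^{-3/2}$. By (3),
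$$\Gamma_j:=\mathbb E_{j-1}\nu_j\nu_j^\top\preceq Cn^{-2}I+2\,\mathbb E_{j-1}Be_je_j^\top B^\top,$$
so (4) gives $\mathbb E\|\Gamma_j\|_F\le Cn^{-3/2}$.

Let $\Psi_j=\exp(\mathrm ix^\top M_j+\frac12M_j^\top C_\ell M_j)$, which is bounded. Expand $\Psi_j/\Psi_{j-1}$ in $\nu_j$ and average over sample $j$. The linear term vanishes. The quadratic term is
$$\tfrac12\big(\mathrm{tr}(C_\ell\Gamma_j)+b^\top\Gamma_jb\big),\qquad b=\mathrm ix+C_\ell M_{j-1},$$
and by (2) its $L^1$ norm is at most $C\,\mathbb E\|\Gamma_j\|_F$. The remainder is $O(n^{-3/2})$ in $L^1$. Summing over $j$ gives $\mathbb E[h\Psi_n]=\mathbb Eh+O(n^{-1/2})$. By Lemma A.1, we may replace $M_n^\top C_\ell M_n$ with its mean. ∎

By Lévy's theorem along subsequences, $(\tilde x^\top\tilde w,\tilde x^\top B\tilde w)$ is asymptotically a centered Gaussian pair $(Z_\ell,Z')$, independent of any fixed number of linear forms in $x$ of bounded norm. Its covariance is obtained by replacing $x$ with $x-\mu_\ell$. The same holds with $w_{-1}$ in place of $w$. By (2), expectations of continuous functions of linear growth converge as well.

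### A.4 The three equations

*Mean.* Stationarity and exchangeability give $\Theta=-\mathbb E[x_1\nabla L_{y_1}(W^\top x_1)^\top]$. Test this against any sequence of matrices of unit Frobenius norm. By (6) and Section A.3,
$$\Big\|\Theta-\sum_\ell\gamma_\ell\mathbb E[x\xi_\ell^\top]\Big\|_F\to0 .$$

*Trace.* With $D_i=D_i(w)$, we have
$$Q+\tfrac1n\sum_i\tilde x_iD_i\tilde x_i^\top Q=I,\qquad\tilde x_i^\top Q=\big(I+\tfrac1n\tilde x_i^\top\tilde Q_i\tilde x_iD_i\big)^{-1}\tilde x_i^\top\tilde Q_i .$$
Multiply the first identity by $B$ and take normalized expected traces. By (5), (6) and the formula for $\nabla\xi$,
$$\tfrac1n\mathbb E\,\mathrm{tr}\big(QB(I+\mathbf A)\big)=\tfrac1n\mathrm{tr}B+o(1).$$
Replacing $B$ with $B\bar Q$ gives $\frac1n\mathbb E\,\mathrm{tr}(BQ)=\frac1n\mathrm{tr}(B\bar Q)+o(1)$. Hence $\Delta_\ell-T_\ell(\bar Q)\to0$.

*Covariance.* Stationarity gives $\mathbb E[\tilde w^\top B^\top\tilde w]=-\mathbb E[\nabla L_{y_1}(\tilde x_1^\top w)^\top\tilde x_1^\top B\tilde w]$. Substitute $w=w_{-1}+\eta_1+e_1$ in the last factor. Stein's identity gives
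$$\mathbb E[\xi_\ell^\top Z']=-\mathbb E[Z'^\top A_\ell Z_\ell]=-\mathbb E[\tilde w^\top B^\top(A_\ell\otimes C_\ell)\tilde w].$$
Together with (5) and (6), this yields
$$\mathbb E[\tilde w^\top B^\top(I+\mathbf A)\tilde w]=\tfrac1n\mathrm{tr}(B\bar Q\mathbf R)+o(1).$$
Replace $B$ with $\bar QB$, and take $B$ with a single nonzero block equal to $C_\ell$. This gives $\Sigma_\ell-\tilde\Sigma_\ell\to0$.

Thus $r_P(u_P)\to0$. The components of $u_P$ are bounded, so (1) gives regularity. Every limit law of $S_\ell$ therefore has a density, and Section A.3 gives $\mathrm{Err}(P)-\mathrm{Err}_P(u_P)\to0$. ∎

For $P=\mathsf G$, Stein's identity in the mean equation gives $\|\sum_\ell\gamma_\ell\mu_\ell\mathbb E\xi_\ell^\top\|\le C\|\Theta\|+o(1)$. Section A.1 shows that some $\|\mathbb E\xi_\ell\|\ge c$. If the Gram matrix of the means is bounded below, then $\|\Theta\|\ge c$ and $q_n\ge c$ for large $n$, as claimed in Section 3.2.

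## B Proof of Proposition 4.2

Primes denote objects built from $u'$.

*The coupling.* For each $\ell$, take a matrix $\Omega_\ell\succeq0$ of size $2d$ with diagonal blocks $\tilde\Sigma_\ell$ and $\tilde\Sigma'_\ell$. Draw $(\tilde Z_\ell,\tilde Z'_\ell)\sim\mathcal N(0,\Omega_\ell)$. Set $Z_\ell=\Sigma_\ell^{1/2}\tilde\Sigma_\ell^{-1/2}\tilde Z_\ell$, and define $Z'_\ell$ likewise. By (1), the two matrix factors are $I+O(r)$. With a common $x$, this couples $\xi_\ell$ and $\xi'_\ell$.

Let $(h,h')$ be a centered Gaussian vector with covariance
$$\frac1n\sum_\ell\gamma_\ell\,\mathbb E\bigg[\binom{\xi_\ell}{\xi'_\ell}\binom{\xi_\ell}{\xi'_\ell}^{\!\top}\bigg]\otimes C_\ell .$$
Put $\zeta=\bar Qh$ and $\zeta'=\bar Q'h'$, also viewed as $p\times d$ matrices. Then $\mathbb E\big([\zeta,\zeta']^\top C_\ell[\zeta,\zeta']\big)$ is positive semidefinite with diagonal blocks $\tilde\Sigma_\ell$ and $\tilde\Sigma'_\ell$. This defines a continuous self-map of the compact convex set of tuples $(\Omega_\ell)$. We choose a fixed point by Brouwer's theorem.

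*Monotonicity.* Write $\langle a,b\rangle=\sum_\ell\gamma_\ell\mathbb E[a_\ell^\top b_\ell]$ and
$$\mathsf D^2=\|\Theta-\Theta'\|_F^2+\|\zeta-\zeta'\|_2^2+\langle\xi-\xi',\xi-\xi'\rangle .$$
The mean equations give
$$\langle\xi-\xi',(\Theta-\Theta')^\top x\rangle=\|\Theta-\Theta'\|_F^2+O(r\mathsf D).\tag{7}$$

Let $Y_\ell=\tilde Z_\ell-\tilde Z'_\ell$. At the fixed point, $\|Y_\ell\|_2\le C\mathsf D$, and Stein's identity gives
$$\mathbb E[\xi_\ell^\top Y_\ell]=-\mathbb E[Y_\ell^\top A_\ell Z_\ell]=-\mathbb E[(\zeta-\zeta')^\top(A_\ell\otimes C_\ell)\zeta]+O(r\mathsf D).$$
Sum over $\ell$, use $\mathbf A\zeta=h-\zeta$, and subtract the corresponding identity for $\xi'$. We get
$$\langle\xi-\xi',Z-Z'\rangle=\|\zeta-\zeta'\|_2^2-\mathbb E[(\zeta-\zeta')^\top(h-h')]+O(r\mathsf D).\tag{8}$$

The covariance of $(h,h')$ gives $\mathbb E[\zeta^\top(h-h')]=\langle\xi-\xi',T(\bar Q)\xi\rangle$, and likewise for $\zeta'$. Hence
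$$\langle\xi-\xi',\Delta\xi-\Delta'\xi'\rangle=\mathbb E[(\zeta-\zeta')^\top(h-h')]+O(r\mathsf D).\tag{9}$$

The left sides of (7)–(9) sum to $\langle\xi-\xi',v-v'\rangle$, where $v_\ell=S_\ell+\Delta_\ell\xi_\ell$ and $\xi_\ell=-\nabla L_\ell(v_\ell)$. Since $L_\ell$ is convex with Lipschitz gradient, this sum is at most $-c\langle\xi-\xi',\xi-\xi'\rangle$. Therefore $\mathsf D^2\le Cr\mathsf D$, that is, $\mathsf D\le Cr$.

Finally, $\|\tilde\Sigma_\ell-\tilde\Sigma'_\ell\|\le C\mathsf D$, so $\|\Sigma_\ell-\Sigma_\ell'\|\le Cr$. Given $x$, the Gaussian laws of $S_\ell$ and $S'_\ell$ differ in total variation by at most $C(\|(\Theta-\Theta')^\top x\|+\|\Sigma_\ell-\Sigma'_\ell\|)$. Averaging over $x$ bounds the difference of the predicted errors. ∎

## C Proof of Proposition 4.3

Let $h_N$ be the orthonormal Hermite polynomials for the weight $\varphi$.

**Lemma C.1.** *For $N\ge2$, $s>0$ and $\omega\in\mathbb R$, some polynomial $\pi$ of degree below $2N$ satisfies, for all $t\in\mathbb R$,*
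$$|e^{\mathrm i\omega t}-\pi(t)|\le eN(2s^2)^{-3/2}(1+2s^2)^{2-N}\,e^{s^2\omega^2/2}\,h_N(t)^2 .$$

*Proof.* For real $u,y$ and $|r|<1$, Mehler's formula reads
$$\sum_jr^j|h_j(u+\mathrm iy)|^2=(1-r^2)^{-1/2}\exp\Big(\frac{ru^2}{1+r}+\frac{ry^2}{1-r}\Big).\tag{10}$$
Comparing with the case $y=0$ gives $|h_N(u+\mathrm iy)|^2=\sum_{j\le N}h_j(u)^2c_{N-j}$, where
$$c_0=1,\qquad c_j=\sum_{l=1}^j\binom{j-1}{l-1}\frac{y^{2l}}{l!}.$$
Keeping the terms $j=0,1$, we get $|h_N(u+\mathrm iy)|^2\ge(1+u^2)c_{N-1}$.

Let $\pi$ interpolate $e^{\mathrm i\omega t}$ and its derivative at the zeros of $h_N$. Hermite's remainder formula is
$$e^{\mathrm i\omega t}-\pi(t)=\frac{h_N(t)^2}{2\pi\mathrm i}\oint\frac{e^{\mathrm i\omega z}\,dz}{h_N(z)^2(z-t)} .$$
Move the contour to the lines $\mathrm{Im}\,z=\pm y$, with $y>0$. The modulus is then at most $h_N(t)^2e^{|\omega|y}/(yc_{N-1})$.

By the binomial theorem, some $l\in[N-1]$ satisfies
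$$\binom{N-2}{l-1}(2s^2)^{l-1}\ge\frac{(1+2s^2)^{N-2}}N .$$
Take $y^2=2s^2l$. Since $l!\le e\sqrt l\,(l/e)^l$,
$$c_{N-1}\ge\frac{2s^2(1+2s^2)^{N-2}e^l}{eN\sqrt l}.$$
Also $|\omega|y\le s^2\omega^2/2+l$. Substituting these bounds proves the lemma. ∎

For the state $u_{\mathsf G}$, put $V_\ell=\Theta^\top C_\ell\Theta$ and $s_n^2=1/q_n-1$. By the definition of $q_n$,
$$\Sigma_\ell\succeq s_n^2V_\ell,\qquad\kappa_n^{-2}=1+2s_n^2 .$$
Take $N=\lfloor m/2\rfloor-1$. Under both laws, $\mathbb E\|S_\ell\|^{2N}\le(Cm)^N$. By the Markov and Cauchy–Schwarz inequalities, truncating $F$ to a ball of radius $C'\sqrt m$ costs at most $C\kappa_n^m$, for a large enough constant $C'$. We may thus assume that $F$ is integrable with $|\hat F|\le Cm^{d/2}$. Then
$$\mathbb E[gF(S_\ell)]=(2\pi)^{-d}\int\hat F(\omega)\,e^{-\omega^\top\Sigma_\ell\omega/2}\,\mathbb E\big[ge^{\mathrm i\omega^\top\Theta^\top x}\big]\,d\omega .$$

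If $\omega^\top V_\ell\omega=0$, the inner expectation is the same under both laws. Otherwise, let $t$ be the standardization of $\omega^\top\Theta^\top x$. Apply Lemma C.1 with frequency $(\omega^\top V_\ell\omega)^{1/2}$ and $s^2=(1-1/m)s_n^2$.

The term $\mathbb E[g\pi(t)]$ is the same under both laws. Since $2N+2\le m$, Gaussian moments also give
$$\mathbb E[|g|h_N(t)^2]\le\big(\mathbb E[g^2h_N(t)^2]\big)^{1/2}\le C\sqrt m$$
under both laws. The two values of $\mathbb E[gF(S_\ell)]$ therefore differ by at most
$$Cm^{d/2+3/2}\kappa_n^m\int e^{-\omega^\top\Sigma_\ell\omega/(2m)}\,d\omega\le Cm^{k+1}\kappa_n^m.\qquad∎$$

## D The examples

### D.1 Hermite perturbations

Let $H_j$ be the physicists' Hermite polynomials, and set
$$\psi_j(t)=(2^jj!)^{-1/2}H_j(t)e^{-t^2/2},\qquad\rho_j=\psi_j\varphi=(2\pi\,2^jj!)^{-1/2}\Big(-\frac d{dt}\Big)^je^{-t^2}.$$
We use the bound $|\psi_j|\le1$ [Ind61] and the following classical facts [Sze75, §5.5 and §8.22]:

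- $\rho_j$ is orthogonal to polynomials of degree below $j$, and $\rho_j=-(2j)^{-1/2}\rho_{j-1}'$;
- $t\psi_j$ and $\psi_j'$ equal $\sqrt{j/2}\,\psi_{j-1}\pm\sqrt{(j+1)/2}\,\psi_{j+1}$, respectively;
- for fixed $t$, as $j\to\infty$, $\ \psi_j(t)=(2/(\pi j))^{1/4}\big(\cos(\sqrt{2j+1}\,t-j\pi/2)+o(1)\big)$.

When $\kappa^{-2}=1+2s^2$, the convolution of $e^{-t^2}$ with $\mathcal N(0,s^2)$ is $\kappa e^{-\kappa^2t^2}$. Differentiating $j$ times gives
$$\big(\rho_j*\mathcal N(0,s^2)\big)(t)=\kappa^{j+1}\rho_j(\kappa t).\tag{11}$$

**Lemma D.1.** *If $|\chi|\le\eta<1$ and $\int\chi\varphi=0$, the increasing map sending $\varphi$ to $(1+\chi)\varphi$ is $\frac{1+\eta}{1-\eta}$-Lipschitz.*

*Proof.* Let $F$ be the target distribution function and $\mathcal I=\varphi\circ\Phi^{-1}$. At the preimage of $t$, the derivative of the map is $\mathcal I(F(t))/\big((1+\chi(t))\mathcal I(\Phi(t))\big)$. We have $F\le(1+\eta)\Phi$ and $1-F\le(1+\eta)(1-\Phi)$. The function $\mathcal I$ is concave, symmetric about $1/2$ and zero at $0$. Hence $\mathcal I(F)\le(1+\eta)\mathcal I(\Phi)$. ∎

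From now on, $S_\ell$ and $\xi_\ell$ are built from $u_{\mathsf G}$. Let $(\ell,a)$ attain $q_n$, normalized by $a^\top V_\ell a=1$. Then $\Sigma_\ell a=s_n^2V_\ell a$, and $a$ is bounded. Pass to a subsequence on which $\ell$ is constant and $a$, $V_\ell$, $\Sigma_\ell$, $\Delta_\ell$, $\Theta^\top\mu_\ell$ converge. We perturb only class $\ell$, and only along this subsequence. Put
$$z=C_\ell^{-1/2}(x-\mu_\ell),\qquad e=C_\ell^{1/2}\Theta a,\qquad t=e^\top z,\qquad b=V_\ell a .$$

Under $\mathsf G$, both $t$ and $t_0=a^\top Z_\ell/s_n$ are standard normal. Regressing $\Theta^\top x$ on $t$ and $Z_\ell$ on $t_0$ gives
$$S_\ell=\Theta^\top\mu_\ell+b(t+s_nt_0)+Y .$$
Here $t,t_0,Y$ are independent, and $Y$ is a centered nondegenerate Gaussian vector on $a^\perp$. By (11), every bounded $F$ satisfies
$$\mathbb E_{\mathsf G}[\psi_j(t)F(S_\ell)]=\kappa_n^j\int\bar F\rho_j,\qquad\bar F(v)=\mathbb E\,F(\Theta^\top\mu_\ell+bv/\kappa_n+Y).\tag{12}$$
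For fixed $j$, this converges along the subsequence to the same expression with the limiting parameters.

### D.2 Proof of Theorem 4.4(ii)

The sets $\mathcal P_m$ are nested, so it suffices to treat large $m$. Let $j\in\{m+1,m+2\}$ and $\eta=\varepsilon/3$. Give $P_\ell$ the density
$$1+\eta\,\psi_j(t)$$
with respect to $\mathcal N(\mu_\ell,C_\ell)$. Then $P\in\mathcal P_m$, and $P$ is $\varepsilon$-generated by Lemma D.1.

*The effect on training.* Suppose $F$ has bounded derivatives of all orders. Integrating by parts $2k+1$ times bounds (12) by $Cj^{-k-1/2}\kappa_n^j$. This controls the changes in $A_\ell$ and $R_\ell$.

For $\mathbb E[x\xi_\ell^\top]$, write $z=te+z_\perp$. The recurrence for $t\psi_j$ handles the first part, at the cost of a factor $\sqrt j$. For the second part, Stein's identity gives
$$\mathbb E_{\mathsf G}[\psi_j(t)z_\perp\xi_\ell^\top]=(I-ee^\top)C_\ell^{1/2}\Theta\,\mathbb E_{\mathsf G}[\psi_j(t)\nabla\xi_{\ell,\Delta_\ell}(S_\ell)].$$
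Hence $r_P(u_{\mathsf G})\le C\eta j^{-k}\kappa^j+o(1)$. Propositions 4.1 and 4.2 now give
$$\limsup_n|\mathrm{Err}(P)-\mathrm{Err}(\mathsf G)|\ge\eta\,\kappa^j\big(\gamma_\ell|I_j|-Cj^{-k}\big),\tag{13}$$
where $I_j=\int\bar F\rho_j$ for $F=1_{\mathcal K_\ell}$, at the limiting parameters.

*The effect on the test point.* Since $a^\top b=1$, the map $(v,Y)\mapsto\Theta^\top\mu_\ell+bv/\kappa+Y$ is an affine bijection from $\mathbb R\times a^\perp$ to $\mathbb R^d$. In coordinates where $\mathcal K_\ell$ is the orthant,
$$I_j=\int_{\mathbb R_+^d}g(y)\,\rho_j(\alpha^\top y+v_0)\,dy .$$
Here $\alpha\ne0$, and $g(y)\varphi(\alpha^\top y+v_0)$ is a nondegenerate Gaussian density. Every derivative of $g$ is a polynomial times $g$.

Let $J=\{i:\alpha_i\ne0\}$. For $i\in J$,
$$\int_0^\infty g\rho_j\,dy_i=\frac1{\alpha_i\sqrt{2j}}\Big(g\rho_{j-1}\big|_{y_i=0}+\int_0^\infty(\partial_ig)\rho_{j-1}\,dy_i\Big).$$
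Apply this once for each $i\in J$. One resulting term has $y_i=0$ for all $i\in J$. Every other term retains a variable from $J$ and can be integrated by parts once more. Using $|\rho_i|\le\varphi$, we obtain, for some $c_0\ne0$,
$$I_j=c_0\,j^{-|J|/2}\psi_{j-|J|}(v_0)+O\big(j^{-(|J|+1)/2}\big).$$

In the asymptotic formula for $\psi_j(v_0)$, consecutive phases differ by $\pi/2+o(1)$. So one choice of $j\in\{m+1,m+2\}$ satisfies
$$|I_j|\ge cm^{-|J|/2-1/4}\ge cm^{-k/2}.$$
For large $m$, this dominates the error term in (13). ∎

### D.3 Proof of Theorem 4.5

Choose $f\in\mathbb R^p$ with $f^\top C_\ell f=1$ that is orthogonal, for all $l\in[k]$, to $\mu_l$, $C_\ell\mu_l$ and the columns of $\Theta$ and $C_l\Theta$. This is possible for large $p$. Under class $\ell$ of $\mathsf G$, the variable $t'=f^\top x$ is standard normal and independent of $(\Theta^\top x,\mu_1^\top x,\dots,\mu_k^\top x)$.

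For $j>\max(m,32)$, give $P_\ell$ the density
$$1+\eta\,\psi_j(t)\psi_1(t'),\qquad\eta=\eta_0/\sqrt{j+1},$$
with respect to $\mathcal N(\mu_\ell,C_\ell)$, where $\eta_0>0$ is small. Then $P\in\mathcal P_m$. Since $\mathbb E_{\mathsf G}\psi_1(t')=0$, the projection in the theorem remains exactly Gaussian.

*The generator.* Keep $t$, and transport $t'$ monotonically given $t$. The conditional distribution function is $\Phi(t')-\eta\psi_j(t)\rho_0(t')/\sqrt2$. By implicit differentiation, the derivative of the transport in $t$ is at most
$$\frac{\eta|\psi_j'|}{\sqrt2(1-\eta)}\le\frac{\eta_0}{1-\eta}$$
in absolute value. Lemma D.1 bounds the other derivative. So $P$ is $\varepsilon$-generated for small $\eta_0$.

*The weights move.* Put $\beta_j=\mathbb E_{\mathsf G}[\psi_j(t)\xi_\ell]$, and note that $\mathbb E_{\mathsf G}[t'\psi_1(t')]=1/2$. At the state $u_{\mathsf G}$, the perturbation leaves $A_\ell$ and $R_\ell$ unchanged. It changes $\mathbb E[x\xi_\ell^\top]$ by $\frac\eta2C_\ell f\beta_j^\top$.

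Let $\Theta'$ and $\xi'_l$ come from $u_P$. Proposition 4.2 gives a coupling with
$$\|\xi_\ell-\xi'_\ell\|_2\le C\eta\|\beta_j\|+o(1).$$
This also holds under $\mathsf G$, because the density above is at least $1/2$.

Multiply the mean equation of $u_P$ by $f^\top$, and apply Stein's identity to its Gaussian part. By the choice of $f$,
$$f^\top(\Theta'-\Theta)=\sum_l\gamma_lf^\top C_l(\Theta'-\Theta)\,\mathbb E_{\mathsf G}\nabla\xi'_l+\gamma_\ell\eta\,\mathbb E_{\mathsf G}\big[\psi_j(t)\psi_1(t')t'\xi_\ell'^\top\big]+o(1).$$
The last expectation equals $\beta_j^\top/2+O(\eta\|\beta_j\|)+o(1)$. For small $\eta_0$, (12) therefore gives
$$\mathcal D_m\ge\frac{c\,\eta_0}{\sqrt{j+1}}\,\kappa^j\,\Big\|\int\bar F\rho_j\Big\|,\tag{14}$$
where $F=\xi_{\ell,\Delta_\ell}$ and all parameters take their limiting values.

Up to a common factor, the integrals in (14) are the orthonormal Hermite coefficients of $\bar F$ for the weight $e^{-v^2}$. The function $b^\top\bar F$ is bounded and strictly decreasing, since $\nabla\xi\prec0$. It is therefore not a polynomial, and infinitely many coefficients are nonzero. This proves $\mathcal D_m>0$.

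*The rate for $k=2$.* Now $Y=0$, so $\bar F$ is $\xi=\xi_{\ell,\Delta_\ell}$ composed with an affine bijection. Suppose its Hermite coefficients decayed geometrically. By (10) and Cauchy–Schwarz, its Hermite series would converge locally uniformly on $\mathbb C$. Then $\xi$ would extend to an entire function.

Here $L_\ell(v)=\log(1+e^{-\theta v})$ for some $\theta\ne0$, so the identity
$$\xi(s)\big(1+e^{\theta(s+\Delta_\ell\xi(s))}\big)=\theta$$
would hold on $\mathbb C$. The entire function $\xi$ would omit both $0$ and $\theta$, and would be constant by Picard's theorem. This contradicts its strict monotonicity on $\mathbb R$.

Hence $\limsup_j|\int\bar F\rho_j|^{1/j}\ge1$. Taking $m=j-1$ in (14) gives $\limsup_m\mathcal D_m^{1/m}\ge\kappa$. Theorem 4.4(i) gives the reverse inequality. ∎
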